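# On the Optimality of Perturbed Gradient Descent among Differentially Private Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the private minimization of a smooth non-convex empirical loss in $d$ dimensions. Two databases of size $N$ are neighbours when one record changes and its gradient moves by at most $\Delta x$. With $\xi=\Delta x\sqrt d/(N(\epsilon+\delta))$, perturbed gradient descent reaches a gradient norm of order $\sqrt\xi$, whereas the best published lower bound is of order $\xi$. We prove that $\sqrt\xi$ is the minimax rate in high dimension, up to logarithmic factors. The lower bound holds for every mechanism, whatever its running time, under both $(\epsilon,\delta)$ and $(0,\delta)$ privacy. We also describe how the bound varies with the dimension and with the notion of neighbouring databases.

## I. Introduction

Differential privacy limits what the output of an algorithm reveals about any one record [1]. In empirical risk minimization, it is usually obtained by adding noise to gradients [2]. Such noise also helps gradient descent to leave saddle points [3]. Tholeti and Kalyani [4] connected the two uses and computed the $(0,\delta)$ privacy of perturbed gradient descent (PrGD) in terms of the distance between the gradients of neighbouring databases. This leaves a basic question: is perturbing the gradient the best way to make non-convex optimization private?

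For smooth objectives, noisy gradient methods reach a gradient norm of $\tilde O(\xi^{1/2})$ [5], [6]. If every individual loss is also smooth, variance reduction gives $\tilde O(\xi^{2/3})$ [7]–[9]. Under that assumption, Lowy, Ullman and Wright [10] improve the rate in low dimension with an exponential-time warm start. Second-order stationary points are treated in [10], [11].

To our knowledge, the best published lower bound is the $\Omega(\xi)$ bound of Arora et al. [7], which uses convex losses and fingerprinting codes [12]. They also give an informal argument for a stronger bound against methods that privatize every gradient query. A general mechanism need not do so. It may compute without noise and protect only the $d$ numbers that it releases.

We show that in high dimension this freedom does not help. When neighbours are defined by gradient distance, every mechanism suffers a gradient norm of $\tilde\Omega(\xi^{1/2})$. Thus PrGD is minimax optimal, and non-convexity has a polynomial cost in privacy that no amount of computation removes.

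The proof forces one $d$-dimensional output to carry the privacy cost of $T$ separate $d$-dimensional estimation problems. The objective has $T$ stages. Each stage leads to a vector that encodes a position in a tree, and then compresses it into about $d/T$ coordinates. The compressed vector is $\sqrt T$ times more sensitive to the position. Our main lemma traps the parameter near that vector without passing this sensitivity on to the gradient.

Several ingredients are borrowed. We use Lasry–Lions regularization [13] and the broadcast process on trees [14]. The geometry is inspired by graphs of large girth, in which nearby points cannot be selected stably [15] although the graphs may embed coarsely in Hilbert space [16]. Objectives with a long hidden valley are familiar from oracle lower bounds [17], [18], and our final test is in the spirit of [12].

Sections II and III give the definitions and the setting. Section IV presents the algorithm, its guarantees and the lower bound.

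## II. Definitions and background

A database is $S=(x_1,\dots,x_N)$, and a record $x$ has a differentiable loss $\ell(\cdot\,;x):\mathbb R^d\to\mathbb R$. Norms are Euclidean. The letter $C$ denotes an absolute constant that may change from line to line.

**Definition 1 (Neighbouring databases).** Two databases are neighbours if one is obtained from the other by replacing a record $x$ by a record $x'$ with
$$\sup_w\|\nabla\ell(w;x)-\nabla\ell(w;x')\|\le\Delta x .$$

This is the condition used in the privacy analysis of [4]. We take it as the definition of neighbours, as in metric privacy [19], and place no other bound on individual gradients. Section IV-D treats bounded gradients.

**Definition 2 (Private mechanism).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if, for all neighbours $S,S'$ and all events $\mathcal A$,
$$\Pr(\mathcal M(S)\in\mathcal A)\le e^\epsilon\Pr(\mathcal M(S')\in\mathcal A)+\delta .$$

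The two output laws are then within total variation distance $1-e^{-\epsilon}+\delta\le\epsilon+\delta$. The lower bound uses only this consequence.

**Definition 3 (Lasry–Lions regularization).** For a bounded $\Lambda$-Lipschitz function $\rho$ and a radius $\lambda>0$, put $\tau=\lambda/(3\Lambda)$ and
$$\mathcal S\rho(u)=\sup_{u'}\inf_{u''}\Big[\rho(u'')+\frac{\|u''-u'\|^2}{2\tau}-\frac{\|u'-u\|^2}{\tau}\Big].$$

By [13], $\mathcal S\rho$ has a $(C/\tau)$-Lipschitz gradient in every dimension. The operator $\mathcal S$ fixes constants and commutes with translations and with adding constants. Only points with $\|u'-u\|\le\Lambda\tau$ and $\|u''-u'\|\le2\Lambda\tau$ matter. Hence, for $\Lambda$-Lipschitz functions,
$$\rho_1\le\rho_2\text{ within distance }\lambda\text{ of }u\quad\Longrightarrow\quad\mathcal S\rho_1(u)\le\mathcal S\rho_2(u).\tag{1}$$
In particular, $\mathcal S\rho$ is $\Lambda$-Lipschitz and $|\mathcal S\rho-\rho|\le\Lambda\lambda$.

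Finally, $\mathcal T$ is the infinite 3-regular tree, with each edge viewed as an interval of length one. We write $|ab|$ for the distance between two of its points and $\mathcal B(v,R)$ for a closed ball.

## III. Problem setting

The empirical loss is $L_S(w)=\frac1N\sum_i\ell(w;x_i)$. We call $S$ *admissible* if:

1. $L_S$ is $\beta$-smooth, that is, its gradient is $\beta$-Lipschitz;
2. $L_S(0)-\inf L_S\le B$.

A mechanism knows $\ell$, sees all of $S$ and has unlimited computation. It must be private on all databases, and should return a point with small $\|\nabla L_S\|$ on admissible ones. Throughout, $0<\epsilon+\delta\le1/4$ and
$$\xi=\frac{\Delta x\,\sqrt d}{N(\epsilon+\delta)} .$$

## IV. Algorithm and guarantees

We use PrGD with full gradients and Gaussian perturbations. For $\delta>0$, let $\bar\xi=\xi$ if $\epsilon\le\delta$, and $\bar\xi=6\xi\sqrt{\log(1/\delta)}$ otherwise.

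> **Algorithm 1: Perturbed gradient descent (PrGD)**
>
> 1. Set $w_0=0$, $K=\lceil\sqrt{\beta B}/\bar\xi\,\rceil$ and $\nu^2=K\bar\xi^2/d$.
> 2. For $t=0,\dots,K-1$, draw $n_t\sim\mathcal N(0,\nu^2I)$ and set $w_{t+1}=w_t-(\nabla L_S(w_t)+n_t)/\beta$.
> 3. Return $\hat w$, chosen uniformly from $w_0,\dots,w_{K-1}$.

Theorems 1 and 2 are standard (compare [5], [6]) and are included to show that the bounds match. Theorem 3 is our contribution.

### A. Privacy guarantees

**Theorem 1.** *Algorithm 1 is $(\epsilon,\delta)$-private.*

*Proof.* The algorithm composes $K$ Gaussian mechanisms of sensitivity $\Delta x/N$. By [20], it satisfies zero-concentrated privacy with parameter $\rho_0=K(\Delta x)^2/(2N^2\nu^2)$. Consequently, the Kullback–Leibler divergence between neighbouring output laws is at most $\rho_0$, and the algorithm is $(\rho_0+2\sqrt{\rho_0\log(1/\delta)},\delta)$-private.

If $\epsilon\le\delta$, then $\rho_0\le2\delta^2$ and Pinsker's inequality gives $(0,\delta)$ privacy. Otherwise $\rho_0\le\epsilon^2/(18\log(1/\delta))$ and the second guarantee suffices. ∎

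### B. Convergence guarantees

**Theorem 2.** *On every admissible database,*
$$\mathbb E\|\nabla L_S(\hat w)\|\le2\min\big\{\sqrt{\beta B},\ (\beta B)^{1/4}\bar\xi^{1/2}\big\}.$$

*Proof.* Summing the descent inequality gives $\mathbb E\|\nabla L_S(\hat w)\|^2\le2\beta B/K+d\nu^2$. This is at most $4\bar\xi\sqrt{\beta B}$ when $\bar\xi\le\sqrt{\beta B}$. Otherwise $\hat w=0$, and $\|\nabla L_S(0)\|^2\le2\beta B$. ∎

### C. Optimality guarantees

**Theorem 3.** *There are absolute constants $c_0,d_0>0$ with the following property. For all $d\ge d_0$, all $N,\Delta x,\beta,B$ and all $0<\epsilon+\delta\le1/4$, there is a loss on a finite set of records such that every $(\epsilon,\delta)$-private mechanism $\mathcal M$ has an admissible database $S$ on which, with probability at least $1/3$,*
$$\|\nabla L_S(\mathcal M(S))\|\ \ge\ \frac{c_0}{\log^5d}\,\min\Big\{\sqrt{\beta B},\ \ (\beta B)^{1/4}\xi^{1/2},\ \ d^{1/6}\xi\Big\}.$$

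*Proof.* There are six steps. Steps 1 and 2 construct the parts of one stage, and Step 3 assembles the objective. Step 4 locates its approximate stationary points, and Step 5 bounds its smoothness and sensitivity. Step 6 shows that releasing such a point violates privacy.

#### Step 1: An insensitive substitute for the distance function

Let $\gamma=1/100$ and $\eta=10^{-13}$, and let $C_0$ be a large absolute constant. Call $\varrho$ a *surrogate distance* to a point $m$ if:

- **(S1)** $\big|\varrho(u)-\min\{\|u-m\|,8\gamma\}\big|\le\gamma/5$, and $\varrho(u)=8\gamma$ when $\|u-m\|\ge9\gamma$;
- **(S2)** $\varrho$ and $\nabla\varrho$ are $C_0$-Lipschitz;
- **(S3)** $\langle\nabla\varrho(u),u-m\rangle\ge\gamma/2$ when $\gamma\le\|u-m\|\le7\gamma$.

Smoothing the two corners of the radial profile $\min\{\cdot,8\gamma\}$ gives a *round* surrogate $\varrho_\circ(u-m)$. Its value and gradient change by at most $C_0\|m-m'\|$ when the centre moves to $m'$.

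Our centres will move by about $r^{-1/2}$ per edge of the tree. The following lemma gives surrogates that change by only $O(1/r)$ per edge.

**Lemma 1.** *Let $r\ge C_0$, and let $\mu=(g,g^*)$ be a continuous map from $\mathcal T$ to a product of two Euclidean spaces, with $\|g\|\le1$. Call $v\in\mathcal T$ regular if*
$$\big|\langle g(v),g(a)\rangle-e^{-|va|/r}\big|\le\eta\quad\text{for all }a\in\mathcal B(v,2r),\tag{2}$$
$$\|\mu(v)-\mu(a)\|^2\le6\,(|va|/r+\eta)\quad\text{for all }a\in\mathcal B(v,r).\tag{3}$$
*Each regular $v$ has a surrogate distance $\varrho_v$ to $\mu(v)$ such that, for regular $v,v'$ with $|vv'|\le1$ and all $u$,*
$$|\varrho_v(u)-\varrho_{v'}(u)|+\|\nabla\varrho_v(u)-\nabla\varrho_{v'}(u)\|\le C_0|vv'|/r .$$
*The construction uses $\mu$ only on $\mathcal B(v,2r)$ and is invariant under isometries of $\mathcal T$.*

*Proof.* **Decoding a position.** Suppose $\|u-\mu(v)\|\le1/10$, and let $u_1$ be the component of $u$ in the space of $g$. For $b\in\mathcal T$, define
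$$\Theta_u(b)=\max_\Gamma\ \frac1r\int_0^r\langle u_1,g(\Gamma(l))\rangle\,dl ,$$
where $\Gamma$ ranges over geodesics of length $r$ starting at $b$. This definition does not involve $v$. The function is 1-Lipschitz in $u$. It is continuous in $b$, since a small move of $b$ alters only the two ends of a geodesic.

By (2), the integrand exceeds $0.85$ on $\mathcal B(v,r/20)$. It is below $0.5$ at distances from $v$ between $0.95r$ and $2r$.

Take $o,b\in\mathcal B(v,r/20)$, and suppose a maximizing geodesic from $o$ does not start towards $b$. Prefix it with the path from $b$ to $o$ and remove the same length from its far end. This gives
$$\Theta_u(b)\ge\Theta_u(o)+|ob|/(3r).$$

Now let $b$ minimize $\Theta_u$ over a closed ball $\mathcal B\subseteq\mathcal B(v,r/20)$. Let $b'\in\mathcal B$, and let $o$ lie strictly between $b$ and $b'$. By minimality of $b$, a maximizing geodesic from $o$ must start towards $b$. It therefore does not start towards $b'$. Using continuity at the endpoints, we get
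$$\Theta_u(b')\ge\Theta_u(o)+|ob'|/(3r)\qquad\text{for all }o\in[b,b'].\tag{4}$$

Thus the minimizer is unique, and it is stable in the following sense:

> $(*)$ If a function is within $\zeta$ of $\Theta_u$ on $\mathcal B$, its minimizers on $\mathcal B$ are within $6r\zeta$ of $b$.

In particular, the minimizer is $6r$-Lipschitz in $u$.

**A Lipschitz surrogate.** For $R\in[\eta r/2,3\eta r]$, let $b_{v,R}(u)$ be the minimizer over $\mathcal B(v,R)$. Put $\kappa=10^8$ and
$$\rho_{v,R}(u)=\min_{a\in\mathcal T}\Big[\|u-\mu(a)\|+\frac\kappa r\,|a\,b_{v,R}(u)|\Big].$$
This function is $\Lambda$-Lipschitz with $\Lambda=1+6\kappa$.

By (3), $\mu$ maps $\mathcal B(v,2r/\kappa)$ to within $\gamma/10$ of $\mu(v)$. Choosing $a=b_{v,R}(u)$ shows that $\rho_{v,R}(u)\le\|u-\mu(v)\|+\gamma/10\le1$. So any minimizing $a$ lies in $\mathcal B(v,2r/\kappa)$, and
$$\big|\rho_{v,R}(u)-\|u-\mu(v)\|\big|\le\gamma/10.\tag{5}$$

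Next let $u_\theta=(1-\theta)u+\theta\mu(v)$, with $0<\theta<1$. For a geodesic starting in $\mathcal B(v,R)$, (2) gives $|\langle g(v),g(\Gamma(l))\rangle-e^{-l/r}|\le4\eta$. On this ball, $\Theta_{u_\theta}$ is therefore within $4\eta\theta$ of $(1-\theta)\Theta_u+\theta(1-1/e)$.

By $(*)$, the minimizer moves by at most $24\eta r\theta$ when $u$ is replaced by $u_\theta$. Keeping the same $a$ and using convexity of the norm, we obtain
$$\rho_{v,R}(u_\theta)\le\rho_{v,R}(u)-\theta\big(\|u-\mu(v)\|-0.2\gamma-24\kappa\eta\big),\tag{6}$$
where $24\kappa\eta\le0.1\gamma$.

**Smoothing.** Let $\bar\rho_{v,R}=\min\{\rho_{v,R},8\gamma\}$, extended by $8\gamma$ to the whole space. By (5), it is $\Lambda$-Lipschitz. With smoothing radius $\lambda=\eta/240$, define
$$\varrho_v=\frac1{\eta r}\int_{\eta r}^{2\eta r}\mathcal S\bar\rho_{v,R}\,dR .$$
Properties (S1) and (S2) follow from (5) and Section II.

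For (S3), let $\gamma\le\|u-\mu(v)\|\le7\gamma$ and $h=\mu(v)-u$. For $u'$ within $\lambda$ of $u$, the point $u'+\theta h$ is within $\theta\lambda$ of $u'_\theta$. So (6) gives
$$\bar\rho_{v,R}(u'+\theta h)\le\bar\rho_{v,R}(u')-\theta(0.7\gamma-\lambda-\Lambda\lambda)\le\bar\rho_{v,R}(u')-\theta\gamma/2 .$$
By (1), $\mathcal S\bar\rho_{v,R}$ satisfies the same inequality at $u$. Averaging over $R$ and letting $\theta\to0$ proves (S3).

**Moving $v$.** Let $U$ be a Euclidean ball of radius $2\lambda$. We claim that there is a number $\omega$ with $|\omega|\le|vv'|$ such that
$$\bar\rho_{v',R}=\bar\rho_{v,R+\omega}\ \text{ on }U,\qquad\text{for all }R\in[\eta r,2\eta r].\tag{7}$$

By (3), $\|\mu(v)-\mu(v')\|\le\gamma/10$. If $U$ is at distance at least $8.5\gamma$ from $\mu(v)$, both sides of (7) equal $8\gamma$.

Otherwise $U$ lies within $9\gamma$ of both centres. Let $b^*(u)$ minimize $\Theta_u$ over $\mathcal B(v,r/20)$. By (4), the minimizer over any smaller ball is the point of that ball nearest to $b^*(u)$. The set $b^*(U)$ is connected and has diameter at most $24\lambda r=\eta r/10$. There are two cases.

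- If $b^*(U)\subseteq\mathcal B(v,\eta r/4)$, then $b_{v,R}=b_{v',R}=b^*$ on $U$. Take $\omega=0$.
- Otherwise $b^*(U)$ lies in one component of $\mathcal T\setminus\mathcal B(v,1)$. All geodesics from $v$ or $v'$ into this component pass through its boundary point $o$. With $\omega=|vo|-|v'o|$, the balls $\mathcal B(v',R)$ and $\mathcal B(v,R+\omega)$ coincide on this component. Hence $b_{v',R}=b_{v,R+\omega}$ on $U$.

This proves (7). By (1), the identity persists after smoothing, on the concentric ball of radius $\lambda$. On that ball, $\varrho_v$ and $\varrho_{v'}$ are averages of one family of functions over two intervals of length $\eta r$, offset by $\omega$. The functions and their gradients are bounded by $\Lambda$. So the values and the gradients of the two averages each differ by at most $2\Lambda|vv'|/(\eta r)$. ∎

#### Step 2: Random fields and one stage

Let $T$ be a power of 4 with $T_0\le T\le c_1d^{1/3}$, where $T_0$ is a large and $c_1$ a small absolute constant. Put $C_1=48/\eta^2$, and let $r_0$ be the largest multiple of $T$ with $4C_1r_0\le d$. Then $r_0\ge T^3$ and $r_0\ge d/C$. Set
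$$J=\log_2T,\qquad r_j=r_0/2^j,\qquad D_j=C_1r_j,\qquad q=\sqrt T/64,\qquad p=\lceil\log T\rceil+3 .$$

For $j=0,\dots,J$, draw independent fields $g_j:\mathcal T\to\mathbb R^{D_j}$ as follows. The coordinates are independent. On the vertices, each coordinate takes the values $\pm D_j^{-1/2}$. Its sign is uniform at one vertex and flips independently across each edge with probability $(1-e^{-1/r_j})/2$. Interpolate linearly along the edges. The law of the fields is invariant under isometries of $\mathcal T$.

Call $v$ *good* if:

- (2) holds for every pair $(g,r)=(g_j,r_j)$;
- at most $3\log_2T$ coordinates of $g_0$ flip on each edge containing $v$.

For vertices $a,b$, the quantity $\langle g_j(a),g_j(b)\rangle$ is an average of $D_j$ independent signs with mean $e^{-|ab|/r_j}$. By Hoeffding's inequality, it deviates by $\eta/2$ with probability at most $2e^{-6r_j}$. At most $e^{4r_j}$ vertex pairs are relevant to (2), and interpolation adds an error of at most $2/r_j\le\eta/2$.

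The number of flips of $g_0$ on an edge is binomial with mean at most $C_1/2$. It exceeds $3\log_2T$ with probability at most $T^{-3}$. Hence any fixed $v$ is good with probability at least $1-T^{-2}$.

Now consider the maps $\mu=(\theta_0g_0,\dots,\theta_Jg_J)$ with amplitudes $\theta_j\in[0,1]$. Start with all amplitudes zero and raise $\theta_0$ to 1. Then, for $j=0,\dots,J-1$, raise $\theta_{j+1}$ to 1 and afterwards lower $\theta_j$ to 0. Use increments of $1/n_0$, where $n_0=\lceil10C_0/\gamma\rceil$. At a good $v$, this produces centres
$$m^{(0)}=0,\quad m^{(1)},\quad\dots,\quad m^{(M)}=(0,\dots,0,g_J(v)),\qquad M\le Cp .$$
They have norm at most $\sqrt2$, and consecutive centres are within $1/n_0$ of each other.

We attach a surrogate distance $\varrho^{(i)}$ to each centre. While $\theta_0$ is first being raised, we use the round surrogate. Afterwards we use Lemma 1 with $(g,r)=(g_j,r_j)$, where $j$ is the largest index with $\theta_j=1$. Condition (3) holds because at most one other amplitude is nonzero, its index is $j\pm1$, and (2) gives $\|g_i(v)-g_i(a)\|^2\le2|va|/r_i+2\eta$.

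Let $v,v'$ be good points on one edge with $|vv'|=1/q$. The round surrogates change by at most $C\sqrt{p/r_0}/q$. The others change by at most $C_0/(qr_J)$, and $r_J=r_0/T\ge\sqrt{Tr_0}$. So, in both value and gradient,
$$\text{every }\varrho^{(i)}\text{ changes by at most }\zeta:=C\sqrt{\frac p{Td}},\quad\text{and }\varrho^{(M)}\text{ by at most }\frac\zeta{\sqrt T}.\tag{8}$$

#### Step 3: The objective

Take $T$ independent copies $(g_{j,t})_j$ of the fields, and a good position $v_t$ for each $t=1,\dots,T$. The parameter is $w=(s,y,z_1,\dots,z_T)$, where:

- $s\in\mathbb R$ is a clock;
- $y\in\mathbb R^{D_0+\dots+D_{J-1}}$ is a workspace shared by all stages;
- $z_t\in\mathbb R^{D_J}$ stores the result of stage $t$.

These use at most $1+3C_1r_0\le d$ coordinates. The objective ignores any others.

Stage $t$ is *waiting* if $s<t-1$, *active* if $t-1\le s<t$, and *finished* if $s\ge t$. We call active and finished stages *started*. The scale of stage $t$ is
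$$\sigma_t(s)=\big(1+(s-t)_+^2\big)^{1/4}.$$
It satisfies $0\le\sigma_t'\le1/\sigma_t$ and $|\sigma_t''|\le C/\sigma_t^3$. Summing over started stages,
$$\sum_t\sigma_t^{-2}\le Cp,\qquad\sum_t\sigma_t^{-1}\le C\sqrt T.\tag{9}$$

Let $\chi(u)=\phi(\|u\|)u/\|u\|$, where $\phi$ is smooth, nondecreasing, the identity on $[0,6]$ and eventually constant. Split $[t-1,t]$ into $M+2$ equal intervals. On each, let $\theta(s)$ rise smoothly from 0 to 1, with zero derivative at the ends, $|\theta'|\le Cp$ and $|\theta''|\le Cp^2$. With $u=(y,z_t)$ and the surrogates of stage $t$, define
$$\varrho_t(w)=\begin{cases}
\varrho^{(0)}(0)&\text{while waiting},\\
\varrho^{(0)}(\theta\chi(u))&\text{on the first interval},\\
(1-\theta)\varrho^{(i-1)}(u)+\theta\varrho^{(i)}(u)&\text{on interval }i+1,\ 1\le i\le M,\\
\varrho^{(M)}((1-\theta)\chi(y),z_t)&\text{on the last interval},\\
\varrho^{(M)}(0,z_t/\sigma_t)&\text{once finished}.
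\end{cases}$$
By (S1) and (S2), the pieces join into a function with a locally Lipschitz gradient.

Define a gate $\psi$ that equals 1 on $(-\infty,3\gamma]$, equals 0 on $[6\gamma,\infty)$, and satisfies
$$\psi(3\gamma+3\gamma\theta)=(1-\theta^p)^2\qquad(0\le\theta\le1).$$
We have $\theta^p\le1-\psi\le2\theta^p$ and $\theta^{p-2}\le e^2\theta^p+1/T$. It follows that
$$|\psi'|\le Cp\,(1-\psi+1/T),\qquad|\psi''|\le Cp^2(1-\psi+1/T),\tag{10}$$
$$1-\psi\le|\psi'|\quad\text{wherever }\psi\ge1/4.\tag{11}$$
Put $\Psi_k=\prod_{t\le\min(k,T)}\psi(\varrho_t)$ and $\Psi=\Psi_T$. Waiting stages contribute a factor of 1.

For $k=1,\dots,T+1$, define the reward
$$\omega_k(s)=2\int_{-\infty}^s\big(1-|s'-k+1|\big)_+\,ds',$$
except that $\omega_1(s)=1+2s$ for $s<0$. Let $H(a)=\int_0^a\min\{1,a'_+\}\,da'$, and let $A$ be a sufficiently large constant multiple of $p$. The objective is
$$F(w)=s-\sum_{k=1}^{T+1}\omega_k(s)\Psi_k(w)+A\,H(\|y\|-3)+A\sum_{t=1}^TH(\|z_t\|-3\sigma_t).$$
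Before time $T$, it slopes forward in $s$ where all gates equal 1 and backward where some gate equals 0. The last two terms confine the other variables.

We record three facts about $F$.

- We have $F(0)=-1$ and $F\ge-2(T+1)$, so $F(0)-\inf F\le3T$.
- At most two derivatives $\omega_k'$ are nonzero, and $\Psi_k=\Psi$ for those $k$. Thus $\sum_k\omega_k'\Psi_k=\Omega(s)\Psi$, where $0\le\Omega\le2$ and $\Omega(s)=2$ for $s\le T$.
- For a started stage, $W_t=\sum_{k\ge t}\omega_k$ satisfies
$$W_t\le8\sigma_t^2,\qquad\text{and}\qquad W_t\ge\sigma_t^2\ \text{ if }s\le T.\tag{12}$$
This holds because $\omega_k\le2$, $\omega_k=0$ for $k\ge s+2$, and $\omega_k\ge1$ for $k\le s+1$.

#### Step 4: Every approximate stationary point reveals all positions

**Lemma 2.** *There is an absolute constant $c_2>0$ such that $\|\nabla F(w)\|\le c_2/p$ implies*
$$\|z_t/\sigma_t(s)-g_{J,t}(v_t)\|\le1/10\qquad\text{for every }t.$$

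*Proof.* Only the active stage makes the reward terms depend on $y$, and their gradient in $y$ has norm at most $Cp$. If $\|y\|\ge4$, the confining term has a gradient of norm $A$, which cannot be cancelled. Hence $\|y\|\le4$.

The same argument gives $\|z_t\|\le3\sigma_t+1\le4\sigma_t$. Here we use that, unless stage $t$ is active, $\varrho_t$ is locally constant wherever $\|z_t\|>2\sigma_t$. In particular, $\chi$ acts as the identity at $w$.

For a started stage, define the nonnegative coefficients
$$f_t=-\psi'(\varrho_t)\sum_{k\ge t}\omega_k\prod_{t'\le\min(k,T),\ t'\ne t}\psi(\varrho_{t'}),\qquad e_t=A\,H'(\|z_t\|-3\sigma_t).$$
We test the gradient in a radial direction.

- If stage $t$ is active, let $G_t$ be the partial gradient of $F$ in $(y,z_t)$. Let $h_t=(y,z_t)-m$, where $m$ is the centre of a surrogate currently in use.
- If it is finished, let $G_t$ be the partial gradient in $z_t$, and let $h_t=z_t-\sigma_tg_{J,t}(v_t)$.

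The $G_t$ involve disjoint coordinates, and $\|h_t\|\le8\sigma_t$.

If $f_t>0$, then $3\gamma<\varrho_t<6\gamma$. By (S1), each surrogate in use is then evaluated in the range of (S3). Rescaling the arguments as in Step 3 preserves the radial derivative. Replacing a centre by an adjacent one changes that derivative by at most $C_0/n_0$. So the derivative of $\varrho_t$ along $h_t$ is at least $\gamma/4$.

Along $h_t$, the confining term for $y$ does not decrease, and that for $z_t$ has derivative at least $2\sigma_te_t$. Therefore
$$8\sigma_t\|G_t\|\ge\langle G_t,h_t\rangle\ge\gamma f_t/4+2\sigma_te_t.\tag{13}$$

The derivative in the clock is
$$\partial_sF=1-\Omega\Psi+\sum_tf_t\,\partial_s\varrho_t-3\sum_te_t\sigma_t'.$$
We have $|\partial_s\varrho_t|\le Cp$ for the active stage, and $|\partial_s\varrho_t|\le C/\sigma_t^2$ for a finished one. By (13), (9) and the Cauchy–Schwarz inequality, the two sums are at most
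$$Cp\|\nabla F\|+C\sum_t\|G_t\|/\sigma_t\le Cp\|\nabla F\|$$
in absolute value. For small $c_2$, this gives $|1-\Omega\Psi|\le1/2$. In particular, $\Psi\ge1/4$.

Suppose $s\le T$. Then $\Omega=2$, so $\Psi\le3/4$. On the other hand, (12) gives $f_t\ge\sigma_t^2|\psi'(\varrho_t)|/4$. By (11), (13) and (9),
$$1-\Psi\le\sum_t\big(1-\psi(\varrho_t)\big)\le\sum_t\frac{4f_t}{\sigma_t^2}\le C\sum_t\frac{\|G_t\|}{\sigma_t}\le C\sqrt p\,\|\nabla F\|<\frac14 ,$$
a contradiction.

So $s>T$ and every stage is finished. Since $\Psi>0$, every $\varrho_t$ is below $6\gamma$. The claim follows from (S1). ∎

#### Step 5: Smoothness and sensitivity

**Lemma 3.** *Let $P$ be a sufficiently large constant multiple of $p^4$. Then $F$ is $P$-smooth and $\|\nabla F\|\le\sqrt{PT}$. Suppose $\tilde F$ is built from the same fields and from good positions $v_t'$, where $v_t,v_t'$ lie on one edge and $|v_tv_t'|=1/q$ for each $t$. Then*
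$$\sup_w\|\nabla F(w)-\nabla\tilde F(w)\|\le P/\sqrt{Td}.$$

*Proof.* First view $\Psi_k$ as a function of the numbers $\varrho_t$, and let $E=\sum_t(1-\psi(\varrho_t))$, summed over its factors. A product that omits at most two factors is at most $e^{2-E}$. Since $(1+E)^2e^{-E}$ is bounded, (10) gives
$$\sum_t|\partial_t\Psi_k|\le Cp,\qquad\sum_{t,t'}|\partial_t\partial_{t'}\Psi_k|\le Cp^2.\tag{14}$$

Now restrict $F$ to a line of unit speed. Dots denote derivatives along it, with second derivatives taken almost everywhere. Put
$$V_t=\begin{cases}0&\text{if stage }t\text{ is waiting},\\ p&\text{if it is active},\\ \|\dot z_t\|/\sigma_t+1/\sigma_t^2&\text{if it is finished}.\end{cases}$$
The chain rule and (S2) give $|\dot\varrho_t|\le CV_t$ and $|\ddot\varrho_t|\le CV_t^2$. For a finished stage we have used that $\varrho_t$ is locally constant unless $\|z_t\|\le2\sigma_t$. By (14),
$$|\dot\Psi_k|\le Cp\max_{t\le k}V_t,\qquad|\ddot\Psi_k|\le Cp^2\max_{t\le k}V_t^2 .$$

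*Smoothness.* By (12) and (9),
$$\sum_k|\omega_k\ddot\Psi_k|\le Cp^2\sum_{t\text{ started}}W_tV_t^2\le Cp^2\Big(p^2+\sum_{t\text{ finished}}\big(\|\dot z_t\|^2+\sigma_t^{-2}\big)\Big)\le Cp^4 .$$
The terms containing derivatives of $\omega_k$ involve at most two values of $k$ and contribute at most $Cp^2$. The confining terms contribute at most $CAp$, by (9).

*Gradient norm.* If $k\le\min(s,T)$, all stages in $\Psi_k$ are finished and $\max_{t\le k}V_t\le2/\sigma_k$. At most two other values of $k$ have $\omega_k\ne0$, and for them $\max_tV_t\le p$. By (9),
$$\sum_k|\omega_k|\max_{t\le k}V_t\le C\sqrt T .$$
The confining terms have gradient norm at most $CA\sqrt T$. Hence $\|\nabla F\|\le Cp\sqrt T$.

*Sensitivity.* Only the $\varrho_t$ depend on the positions. Suppose that for all $t\le k$, $\varrho_t$ changes by at most $\zeta'$ and $\dot\varrho_t$ by at most $C\zeta'V_t$. By (14), $\Psi_k$ then changes by at most $Cp\zeta'$, and $\dot\Psi_k$ by at most $Cp^2\zeta'\max_{t\le k}V_t$.

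By (8), we may take $\zeta'=\zeta/\sqrt T$ when $k\le\min(s,T)$, and $\zeta'=\zeta$ for the remaining terms. So $\dot F$ changes by at most
$$Cp^2\frac\zeta{\sqrt T}\sum_{k\le\min(s,T)}\frac1{\sigma_k}+Cp^3\zeta\ \le\ Cp^3\zeta\ \le\ \frac P{\sqrt{Td}} .\qquad∎$$

#### Step 6: The distinguishing test

Divide every edge of $\mathcal T$ into $q$ equal pieces, and fix one edge. Independently for each $t$, choose one of its pieces uniformly and orient it uniformly. Call its endpoints $(v_t,v_t')$. Exchanging $v=(v_t)$ and $v'=(v_t')$ preserves the joint law of the positions and the fields. All $2T$ positions are good with probability at least $1-2/T$.

**The databases.** Set
$$\alpha=\min\Big\{\sqrt{\frac{\beta B}{3PT}},\ \frac{\sqrt T\,\xi}{8P}\Big\},\qquad L_v(w)=\frac{P\alpha^2}{\beta}\,F\Big(\frac{\beta w}{P\alpha}\Big),$$
where $F$ is built from $v$. If some $v_t$ is not good, put $L_v=0$. Let $S_v$ have one record with loss $NL_v$ and $N-1$ records with loss zero. By Step 3 and Lemma 3, $S_v$ is admissible.

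Let $k_0=\lfloor1/(4(\epsilon+\delta))\rfloor\ge1/(8(\epsilon+\delta))$. When all positions are good, Lemma 3 gives
$$\sup_w\|\nabla L_v-\nabla L_{v'}\|\le\frac{\alpha P}{\sqrt{Td}}\le\frac{k_0\Delta x}N .$$
Linear interpolation of the first loss therefore joins $S_v$ to $S_{v'}$ in $k_0$ neighbouring steps. Each $L_v$ depends on finitely many signs and positions, so finitely many records suffice for all these databases. For any private mechanism, when all positions are good,
$$\mathrm{TV}\big(\mathcal M(S_v),\mathcal M(S_{v'})\big)\le k_0(\epsilon+\delta)\le1/4.\tag{15}$$

**The test.** Given an output, rescale it to the coordinates $(s,y,z)$ of $F$, and let
$$Z_t=\big\{a\in\mathcal B(v_t,r_J)\cap\mathcal B(v_t',r_J):\ \|z_t/\sigma_t(s)-g_{J,t}(a)\|\le1/10\big\}.$$
If $Z_t$ is empty, put $\varphi_t=0$. Otherwise let $o_t$ be the centre of the smallest ball containing $Z_t$, which is unique in a tree, and put
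$$\varphi_t=|o_tv_t'|-|o_tv_t| .$$
The statistic $\Phi=\sum_t\varphi_t$ changes sign when $v$ and $v'$ are exchanged.

Suppose, for a contradiction, that on every admissible database $\mathcal M$ achieves gradient norm at most $c_2\alpha/p$ with probability at least $2/3$. Call this event *success*. We bound $\Pr(\Phi>0)$ when the output is $\mathcal M(S_v)$.

In computing this probability, we may treat the $v_t'$ as independent uniform neighbours of the $v_t$ in the subdivided tree, given $v$, the fields and the output. This is immediate when $v_t$ is inside the fixed edge. When $v_t$ is a vertex of $\mathcal T$, apply a uniformly random power of an order-three rotation about $v_t$ to both $v_t'$ and the fields of stage $t$. This changes neither $S_v$ nor $\Phi$. The rotated fields have the original law and are independent of the rotation.

Suppose all $v_t$ are good and the mechanism succeeds. By Lemma 2, $v_t\in Z_t$. Any $a\in\mathcal B(v_t,r_J)$ that meets the norm condition in $Z_t$ has
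$$\langle g_{J,t}(v_t),g_{J,t}(a)\rangle\ge0.8-\eta .$$
By (2), such an $a$ lies in $\mathcal B(v_t,r_J/2)$. Hence $Z_t$ and $o_t$ do not depend on $v_t'$.

The $\varphi_t$ are then conditionally independent, with $|\varphi_t|\le1/q$. Their means are nonnegative, because distance is convex along an edge. If $v_t$ is a vertex of $\mathcal T$, at least two of the three directions lead away from $o_t$, so the mean is at least $1/(3q)$.

Each $v_t$ is a vertex with probability $1/q$. For large $T_0$, with probability at least $0.99$, all $v_t$ are good and at least $T/(2q)$ of them are vertices. On this event and on success, $\Phi$ has conditional mean at least $T/(6q^2)$ and conditional variance at most $T/q^2=4096$. Chebyshev's inequality bounds the conditional probability of $\Phi\le0$ by $36/4096<0.01$. Altogether,
$$\Pr\big(\Phi(\mathcal M(S_v))>0\big)\ge0.99\cdot\tfrac23\cdot0.99>0.65 .$$

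Exchanging $v$ and $v'$ gives $\Pr(\Phi(\mathcal M(S_{v'}))<0)>0.65$. So the probability of $\Phi>0$ differs by more than $0.3$ between the two databases. Given the fields and positions, however, $\Phi$ is a fixed test. By (15), the difference is at most $1/4+2/T<0.3$, a contradiction.

Thus, on some admissible database, the gradient norm exceeds $c_2\alpha/p$ with probability at least $1/3$. Since $p\le C\log d$,
$$\frac{c_2\alpha}p\ge\frac{\min\{\sqrt{\beta B/T},\ \sqrt T\,\xi\}}{C\log^5d}.$$
Choose $T$ to be the power of 4 in $[T_0,c_1d^{1/3}]$ nearest in ratio to $\sqrt{\beta B}/\xi$. The lower end, the interior and the upper end of this range give the three terms of Theorem 3. ∎

#### Impact of $d$ and $\Delta x$ on the optimal rate

Theorems 2 and 3 match whenever $d\ge(\sqrt{\beta B}/\xi)^3$. Under $(0,\delta)$ privacy, this says roughly that the dimension is at least the cube of the number of iterations of PrGD. In this range, for $\delta>0$ and $\xi\le\sqrt{\beta B}$, the minimax expected gradient norm is
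$$\tilde\Theta\left((\beta B)^{1/4}\Big(\frac{\Delta x\,\sqrt d}{N(\epsilon+\delta)}\Big)^{1/2}\right).$$
The hidden factors are powers of $\log d$ and, when $\epsilon>\delta$, of $\log(1/\delta)$. The optimal error grows as $\sqrt{\Delta x}$, whereas the convex lower bound is linear in $\Delta x$.

For $\beta=B=\Delta x=1$, the bounds match when $d\ge(N(\epsilon+\delta))^{6/5}$. For smaller $d$, Theorem 3 gives $\tilde\Omega(d^{2/3}/(N(\epsilon+\delta)))$. This exceeds the convex bound by a factor of about $d^{1/6}$, but we do not show that it is tight.

### D. Discussion

Much of the literature bounds every individual gradient, so that any two databases differing in one record are neighbours. In that model, our bound holds for all mechanisms that use the data only through the empirical loss.

**Corollary 1.** *Let $N\ge2$ and $\Delta x\ge4\sqrt{\beta B}$. There is a loss with $\|\nabla\ell\|\le\Delta x/2$ everywhere for which Theorem 3 holds for every private mechanism whose output law depends on $S$ only through the function $L_S$.*

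*Proof.* By Lemma 3, all the interpolated objectives in Step 6 have gradient norm at most $\alpha\sqrt{PT}\le\sqrt{\beta B}$. Let $L,L'$ be two consecutive ones. Take $N-1$ records with loss $\frac{N}{2(N-1)}(L+L')$, and one record with loss $\pm\frac N2(L-L')$. All these losses have gradient norm at most $\Delta x/2$. The two signs give neighbouring databases with empirical losses $L$ and $L'$. So (15) still holds, and the rest of the proof is unchanged. ∎

This class includes full-batch methods with any noise distribution, objective and output perturbation, and the exponential mechanism applied to the loss or its gradient norm.

For $(0,\delta)$ privacy, the restriction in Corollary 1 cannot be removed. Stochastic gradient descent on $\lfloor\delta N\rfloor$ sampled records is $(0,\delta)$-private, and with bounded gradients its rate is dimension-free [21]. We do not settle the case of bounded gradients, small $\delta$ and unrestricted mechanisms.

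The $\xi^{2/3}$ rates of [7]–[9] assume that each individual loss is smooth. Theorem 3 shows that, under Definition 1, smoothness of the average cannot replace that assumption. Our hard objectives are smooth and bounded below. They are not bounded above and need not have a Lipschitz Hessian, so we make no optimality claim under those further assumptions of [4].

## V. Conclusion

We determined the minimax rate for privately finding stationary points of smooth non-convex objectives in high dimension, when neighbouring databases are defined by gradient distance. The rate is of order $\sqrt\xi$, and PrGD with Gaussian perturbations attains it up to logarithmic factors. In this setting, the privacy cost that accumulates over the iterations of PrGD must be paid even by a computationally unbounded mechanism that releases a single point.
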